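# THE COST OF AVERAGING OVER AN UNKNOWN SWEEP WIDTH IN THE PRESENCE OF FALSE TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stone, Stanshine and Persinger handle a fixed but unknown sweep width, in a search among Poisson false targets, by averaging the detection functions over its prior. We show that this reduction is invalid. The plan in their worked example is not optimal whenever false targets are present and its mean time is finite. We then determine how much the reduction can lose, under their hypotheses and within their class of nonadaptive plans.

If the target and the false targets have the same detection function at each value of the sweep width, the averaged plan takes at most twice the least mean time, whatever the prior. The constant 2 is sharp for exponential detection with gamma priors, and it is also sharp for searches with constant false target density. No rule that uses only the averaged functions can guarantee a factor below 4/3. If detection is exponential and the sweep width against false targets is $\theta<1$ times that against the target, the worst factor lies between $(1+\theta)/(2\theta)$ and $3+1/\theta$.

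## 1. Introduction

Stone, Stanshine and Persinger [10], extending [9], found plans that minimize the mean time to find a stationary target among Poisson false targets. In § 5 of [10] they let the sweep width be an unknown constant with a known prior. They state that this problem reduces to the original one when the detection functions are replaced by their averages.

Without false targets the reduction is correct, and that case is developed by Richardson and Belkin [7]. With false targets it overlooks a dependence. The same sweep width governs the length of the search and the number of false contacts, and a poor sensor both prolongs the search and produces few contacts. We measure the loss caused by ignoring this dependence.

Later work on false targets includes Dobbie [2], Kalbaugh [3] and McCray [5]. Dobbie and McCray study plans that respond to the contacts found. Our question arises already for plans fixed in advance, and we know of no earlier correction of the reduction or bound on its error. The cost of assuming independence is studied in other problems by Agrawal, Ding, Saberi and Ye [1]. Their benchmark is the best decision against the worst joint distribution, whereas ours is the best plan for the true one.

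We use the model of [10]. The target has location density $f>0$ on a region $R$, and false targets form a Poisson process of density $\delta\ge0$. Broad search produces contacts, and contact investigation identifies them. These two kinds of effort are supplied at rates $U(x)>0$ and $\Lambda(x)>0$.

Investigation effort $w$ identifies the target with probability $a(x,w)$ and a false target with probability $A(x,w)$. Put
$$\alpha(x,w)=\int_0^w[1-A(x,u)]\,du .$$
The sweep width $\Omega$ is independent of the locations and of the efforts needed for identification. Given $\Omega$, broad search density $z$ contacts the target with probability $B(x,z,\Omega)$ and each false target with probability $\tilde B(x,z,\Omega)$, independently. We assume that $a$, $B$ and $\tilde B$ are continuous distribution functions of effort that vanish at zero. The argument $x$ is often omitted.

A plan in the class $\Phi$ is a pair $\pi=(m,\lambda)$. By broad search time $s$ it has placed density $m(x,s)$ at $x$, and it allows investigation effort up to $\lambda(x,s)\le\infty$ for each contact there. Both functions are nondecreasing in $s$, $\lambda$ is continuous in $s$, $m(x,0)=0$, and
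$$\int_R \frac{m(x,s)}{U}\,dx=s. \tag{1.1}$$

Given $\Omega$, the probability of finding the target by broad search time $s$ is $P_\Omega(s)$, and the mean time spent on false targets in carrying the plan that far is $J_\Omega(s)$, where
$$P_\Omega(s)=\int_R f\,B(m,\Omega)\,a(\lambda)\,dx,\qquad J_\Omega(s)=\int_R\frac{\delta}{\Lambda}\,\tilde B(m,\Omega)\,\alpha(\lambda)\,dx .$$
Formula (1.6) of [10], applied conditionally on $\Omega$, gives the mean time
$$\mu(\pi)=S(\pi)+I(\pi),\qquad S(\pi)=E\int_0^\infty s\,P_\Omega(ds),\qquad I(\pi)=E\int_0^\infty J_\Omega(s)\,P_\Omega(ds). \tag{1.2}$$
We set $S(\pi)=\infty$ if the plan misses the target with positive probability. As in [10], the time spent identifying the target itself is omitted, since it is the same for all plans.

The reduction in [10] replaces $B,\tilde B$ by $b=EB$, $\tilde b=E\tilde B$. It therefore minimizes
$$\bar\mu(\pi)=S(\pi)+\bar I(\pi),\qquad \bar I(\pi)=E\int_0^\infty J_{\Omega_1}(s)\,P_{\Omega_2}(ds), \tag{1.3}$$
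where $\Omega_1,\Omega_2$ are *independent* copies of $\Omega$. The minimizer of (1.3) is found in [10] in two cases.

*Case 1* ([10, (2.1)]). We have $\tilde b=b$, and $A$ is continuous. Both $b'$ and $\zeta=a'/(1-A)$ are positive, continuous and strictly decreasing. Either $\alpha(\infty)<\infty$ or $\zeta(w)=O(w^{-1-\epsilon})$ for some $\epsilon>0$.

*Case 2* ([10, (2.2)]). Both $b'$ and $\tilde b'$ are positive, continuous and strictly decreasing. The ratios $\tilde b/b$ and $\tilde b'/b'$ are nondecreasing, and $\alpha/a$ is nonincreasing.

We describe the minimizer through costs per unit of probability. Put
$$\beta(x,z)=\frac1{Uf(x)b'(z)},\qquad 
\gamma(x,w)=\begin{cases}\delta/(\Lambda f(x)\zeta(w))&\text{in Case 1},\\ \delta\alpha(\infty)/(\Lambda f(x))&\text{in Case 2}.\end{cases}$$
Let $\rho(x,z)$ be the unique solution of
$$\int_0^\infty(\rho(x,z)-\gamma(x,w))^+\,a(dw)=\beta(x,z). \tag{1.4}$$
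It is continuous and increasing in $z$. In Case 2 it equals $\beta+\gamma$.

Call a positive Borel function $r(x,z)$ an *index* if it is nondecreasing and left continuous in $z$, its level sets are null, and $\iint_{r\le u}U^{-1}dz\,dx<\infty$ for every $u$. Its *index plan* has $\lambda\equiv\infty$ and
$$m(x,s)=\sup\{z:r(x,z)\le u(s)\},$$
where $\sup\emptyset=0$ and $u(s)$ is the least nonnegative level for which (1.1) holds. In this notation the results of [10] read as follows; $u$ is the reciprocal of the multiplier used there.

**PROPOSITION 1.1** ([10, Theorems 4.1 and 4.2]). *The functional $\bar\mu$ is minimized over $\Phi$ by the following plan $\bar\pi$. In Case 1,*
$$m(x,s)=\sup\{z:\rho(x,z)\le u(s)\},\qquad \lambda(x,s)=\sup\{w:\gamma(x,w)\le u(s)\},$$
*with $u(s)$ determined by (1.1). In Case 2, $\bar\pi$ is the index plan of $\beta+\gamma\tilde b'/b'$. In both cases $u$ is continuous for $s>0$ and increases to infinity.*

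We call $\bar\pi$ the *averaged plan* and write $\mu^*=\inf_\Phi\mu$.

## 2. Summary

Section 3 expresses the mean time through two copies of the target that share one sweep width, and proves a comparison theorem. Comparing schedules pair by pair goes back to Smith [8]. Equation (1.4) has the form of Weitzman's reservation equation [11], and its use to spread the cost of broad search over outcomes follows Kleinberg, Waggoner and Weyl [4]. The additional step here is an estimate that holds for every conditional law of one copy given the other.

Section 4 treats $\tilde B=B$. Theorem 4.1 shows that in both cases, for every $\pi\in\Phi$,
$$\sqrt{\mu(\bar\pi)}\le\sqrt{S(\pi)}+\sqrt{I(\pi)},\qquad\text{and hence}\qquad \mu(\bar\pi)\le2\mu^*. \tag{2.1}$$
Theorem 4.2 shows that the plan in the example of [10, § 5] is not optimal when false targets are present and its mean time is finite. Theorem 4.3 shows that the first inequality in (2.1) is sharp at every positive ratio of $I$ to $S$, for exponential detection and gamma priors. Theorem 4.4 approaches the factor 2 with constant $\delta$, $U$ and $\Lambda$, using a different detection law. It also gives the lower bound 4/3 for every rule based on the averaged data.

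Section 5 shows that the hypothesis $\tilde B=B$ cannot be dropped. In Case 2, with exponential detection and sweep widths $\Omega$ and $\theta\Omega$, the worst loss has order $1/\theta$ as $\theta\to0$.

## 3. A comparison theorem

In this section Case 1 or Case 2 holds and, unless stated otherwise, $\tilde B=B$.

Represent the target by $(X,Z,W)$, where $X$ is its location, $Z$ is the broad search density at which it is contacted, and $W$ is the effort needed to identify it. Given $X$ and $\Omega$, the variables $Z$ and $W$ are independent, with distribution functions $B$ and $a$. A plan finds the target at broad search time $t(X,Z,W)$, where
$$t(x,z,w)=\inf\{s:m(x,s)\ge z,\ \lambda(x,s)\ge w\}.$$
This function is nondecreasing in $z$.

By (1.1) and monotonicity, for each fixed $s$ the function $m(x,\cdot)$ is continuous at $s$ for almost every $x$. Hence
$$\{t\le s\}=\{Z\le m(X,s),\ W\le\lambda(X,s)\}\quad\text{almost surely},$$
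and the conditional distribution function $P_\Omega$ of $t$ is continuous.

Define
$$h=(\rho-\gamma)^+,\qquad \bar r=h+\gamma=\max(\rho,\gamma).$$
The function $h$ is nondecreasing in $z$, and $h=\beta$ in Case 2. For the plan $\bar\pi$, the time $t$ is finite and is a nondecreasing function of $\bar r$.

We use two copies $(X_i,Z_i,W_i)$, $i=1,2$, and write $h_i,\gamma_i,t_i$, and so on. Under $E$ the copies share $\Omega$ and are conditionally independent. Under $E_0$ they are independent, each with its own sweep width. Under either law, $(X_2,W_2)$ is independent of the whole first copy.

If $t$ is almost surely finite, continuity of $P_\Omega$ gives $t_1\ne t_2$ almost surely under both laws. Thus the event $t_1<t_2$ agrees almost surely with $\bar r_1<\bar r_2$ for $\bar\pi$, and with $r_1<r_2$ for the index plan of $r$.

**LEMMA 3.1.** *If $\pi\in\Phi$ finds the target with probability one, then*
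$$S(\pi)\ge E_0[h_1;\,t_1<t_2],\qquad I(\pi)\ge E[\gamma_1;\,t_1<t_2],\qquad \bar I(\pi)\ge E_0[\gamma_1;\,t_1<t_2]. \tag{3.1}$$
*Equality holds for $\bar\pi$, and in Case 2 for every index plan. The first inequality does not require $\tilde B=B$.*

*Proof.* By (1.1), the definition of $\beta$, and (1.4),
$$s=E[\beta;\,Z\le m(X,s)]=E[h;\,Z\le m(X,s)]\ge E[h;\,t\le s].$$
Equality is clear if $\lambda\equiv\infty$. It also holds for $\bar\pi$ in Case 1, because $h>0$ and $\rho\le u(s)$ together imply $\gamma\le u(s)$. Integrating against the law of $t_2$ gives the assertions about $S$.

Next,
$$\frac{\delta\alpha(\lambda)}{\Lambda}\ge f\int_0^\lambda\gamma(x,w)\,a(dw).$$
In Case 1 this is an identity. In Case 2 it says that $\alpha(\lambda)\ge\alpha(\infty)a(\lambda)$, with equality at $\lambda=\infty$. Hence $J_\Omega(s)\ge E[\gamma;\,t\le s\mid\Omega]$, with equality for the plans named. Substitution in (1.2) and (1.3) completes the proof. ∎

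Put
$$S_0=\tfrac12E_0\min(h_1,h_2),\qquad I_0=\tfrac12E\min(\gamma_1,\gamma_2).$$
By (3.1) and symmetry,
$$S(\pi)\ge S_0,\qquad I(\pi)\ge I_0. \tag{3.2}$$
We have $2S_0=\int_0^\infty\Pr\{h>u\}^2du$, and similarly for $I_0$. The Cauchy–Schwarz inequality therefore gives
$$E\min(h_1,\gamma_2)=\int_0^\infty\Pr\{h>u\}\Pr\{\gamma>u\}\,du\le2\sqrt{S_0I_0}. \tag{3.3}$$
The minimum of two nonnegative numbers is subadditive in each argument, so Lemma 3.1 also gives
$$\bar\mu(\bar\pi)=\tfrac12E_0\min(\bar r_1,\bar r_2)\le S_0+I_0+E\min(h_1,\gamma_2). \tag{3.4}$$

**THEOREM 3.2.** *Suppose that Case 1 or Case 2 holds and that $\tilde B=B$. Then for every $\pi\in\Phi$,*
$$\mu(\bar\pi)\le\mu(\pi)+E\min\{h_1,(\gamma_2-\gamma_1)^+\}. \tag{3.5}$$

*Proof.* We may assume $\mu(\pi)<\infty$. Let $\chi$ equal $1$, $\frac12$ or $0$ according as $\gamma_1<\gamma_2$, $\gamma_1=\gamma_2$ or $\gamma_1>\gamma_2$. Let $h_*,\gamma_*$ be the values of $h,\gamma$ for the copy that is found first. Interchanging the copies fixes $h_*,\gamma_*$ and replaces $\chi$ by $1-\chi$. Therefore
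$$E_0[h_1;\,t_1<t_2]=\tfrac12E_0h_*=E_0[\chi h_*],\qquad E[\gamma_1;\,t_1<t_2]=E[\chi\gamma_*].$$

Condition on $(X_1,Z_1,W_1,X_2,W_2)$. This vector has the same law under $E$ and $E_0$, and it determines $\chi,h_1,\gamma_1,\gamma_2$. Only $Z_2$ remains random. Let $F$ and $F_0$ be its conditional laws under $E$ and $E_0$. For a set $D$ of values of $Z_2$, define
$$j(D)=\int_Dh_2\,dF_0+h_1F_0(D^c)+\gamma_2F(D)+\gamma_1F(D^c).$$
Write $\Delta=\gamma_2-\gamma_1$, and take
$$D=\{z:t(X_2,z,W_2)<t_1\},\qquad \bar D=\{z:h(X_2,z,W_2)<h_1-\Delta\}.$$
These sets describe when the second copy precedes the first under $\pi$ and under $\bar\pi$. By Lemma 3.1,
$$\mu(\pi)\ge E[\chi j(D)],\qquad \mu(\bar\pi)=E[\chi j(\bar D)].$$
Since $\chi=0$ when $\Delta<0$, it suffices to prove
$$j(\bar D)\le j(D)+\min(h_1,\Delta)\qquad\text{when }\Delta\ge0. \tag{3.6}$$

We may suppose that $j(D)$ is finite. Both $D$ and $\bar D$ are initial intervals of the half-line, so one contains the other.

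If $\bar D\subset D$, then
$$j(\bar D)-j(D)=\int_{D\setminus\bar D}(h_1-h_2)\,dF_0-\Delta F(D\setminus\bar D).$$
Outside $\bar D$ the integrand is at most $\Delta$, and it is always at most $h_1$. This gives (3.6).

If $D$ is a proper subset of $\bar D$, then
$$j(\bar D)-j(D)=\int_{\bar D\setminus D}(h_2-h_1)\,dF_0+\Delta F(\bar D\setminus D)\le\Delta,$$
because the integrand is negative on $\bar D$. Moreover $\bar D$ is nonempty, which forces $\Delta<h_1$. So (3.6) holds again. ∎

The error term in (3.5) can be computed from the averaged data. It vanishes when $\gamma$ is constant. In particular, the reduction of [10] does give an optimal plan in Case 2 when $\tilde B=B$ and $\delta\alpha(\infty)/\Lambda$ is proportional to $f$.

## 4. Searches with equally detectable target and false targets

### 4.1. The factor two

**THEOREM 4.1.** *Suppose that Case 1 or Case 2 holds and that $\tilde B=B$. For every prior on $\Omega$ and every $\pi\in\Phi$,*
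$$\mu(\bar\pi)\le\left(\sqrt{S(\pi)}+\sqrt{I(\pi)}\right)^2\le2\mu(\pi).$$

*Proof.* Assume $\mu(\pi)<\infty$. By (3.3) and (3.2), the error term in (3.5) is at most $2\sqrt{S(\pi)I(\pi)}$. This in turn is at most $S(\pi)+I(\pi)$. ∎

The proof uses no ordering of the values of $\Omega$. The theorem therefore also holds when $\Omega$ is a random field, such as an unknown map of bottom conditions.

### 4.2. The normal–gamma example

**THEOREM 4.2.** *Let $f$ be circular normal on the plane, let $\delta,U,\Lambda$ be positive constants, and let $a=A$ be a fixed exponential distribution. Let $B=\tilde B=1-e^{-\Omega z}$, where $\Omega>0$ has finite, nonzero variance. If $\mu(\bar\pi)<\infty$, then $\bar\pi$ does not minimize $\mu$ over $\Phi$. This applies to the plan (5.2) of [10] for every gamma prior of shape $\nu>1$.*

*Proof.* Case 2 holds. The law of the two copies under $E$ has density
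$$k(z_1,z_2)=\frac{E[\Omega^2e^{-\Omega(z_1+z_2)}]}{b'(z_1)b'(z_2)}$$
with respect to their law under $E_0$. By Lemma 3.1, the index plan of $r$ has mean time
$$E_0[\beta_1+k\gamma_1;\ r_1<r_2]. \tag{4.1}$$
The function $k$ is continuous and symmetric, and $k(0,0)=E\Omega^2/(E\Omega)^2>1$. Choose $c>1$ and $z_0>0$ such that $k>c$ on $[0,z_0]^2$.

Place the center of $f$ at the origin and let
$$Q=\{(x,z):\bar r(x,z)\le\bar r(0,z_0)\}.$$
This set is compact, and $z\le z_0$ on it. Define $r=\beta/c+\gamma$ on $Q$ and $r=\bar r=\beta+\gamma$ elsewhere. Then $r$ is an index; call its plan $\pi$.

The two indices can order a pair differently only when both points lie in $Q$, where all the terms of (4.1) are bounded. By symmetry,
$$\mu(\bar\pi)-\mu(\pi)=E_0[\beta_1-\beta_2+k(\gamma_1-\gamma_2);\ \bar r_1<\bar r_2,\ r_1>r_2].$$
On the event shown, $\beta_1+\gamma_1<\beta_2+\gamma_2$ and $\beta_1+c\gamma_1>\beta_2+c\gamma_2$. Thus $\gamma_1>\gamma_2$, and the integrand exceeds $\beta_1-\beta_2+c(\gamma_1-\gamma_2)>0$.

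To see that the event has positive probability, take $x_1\ne0$ and $z_1>0$ with $\bar r(x_1,z_1)<\bar r(0,z_0)$. Take $x_2=0$, and choose $z_2\in(0,z_0)$ so that $\bar r_2=\bar r_1$. Since $\gamma_1>\gamma_2$, we have $r_1>r_2$. After a slight increase of $z_2$, both strict inequalities hold on a neighborhood. Hence $\mu(\pi)<\mu(\bar\pi)$.

It remains to check finiteness for a gamma prior with $\nu>1$. Put $p=\nu/(\nu+1)\in(\frac12,1)$. The variable $1/b'(Z)$ has tail $O(u^{-p})$ and is independent of $X$. Also $Ef(X)^{-p}<\infty$, and $\bar r$ is at most a constant times $1/(fb')$. So $\bar r$ has tail $O(u^{-p})$, and $E_0\min(\bar r_1,\bar r_2)<\infty$. This quantity bounds $S(\bar\pi)$. It also bounds $I(\bar\pi)\le E\min(\gamma_1,\bar r_2)$, because $\gamma_1$ and $\bar r_2$ are independent. ∎

### 4.3. Sharpness

In all the remaining examples $R$ is a bounded interval and $a=A=1-e^{-w}$. Case 2 holds, and $\gamma=\delta/(\Lambda f)$.

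The next two constructions use the same effect. A light sweep of a cluttered area is nearly complete if the sensor is good, and produces almost no contacts if it is poor. Such a sweep is therefore cheap in exactly those searches in which a poor sensor is still missing the target elsewhere. The averaged model charges those searches its full cost.

**THEOREM 4.3.** *For every $v>0$ there is a sequence of searches, with $B=\tilde B=1-e^{-\Omega z}$, gamma priors, and constant $U$ and $\Lambda$, and a sequence of plans $\pi\in\Phi$, along which*
$$\limsup S(\pi)\le1,\qquad \limsup I(\pi)\le v^2,\qquad \liminf\mu(\bar\pi)\ge(1+v)^2.$$
*For $v=1$, the ratio $\mu(\bar\pi)/\mu^*$ tends to 2.*

*Proof.* Let the prior have shape $\nu>1$ and rate 1, so that $b(z)=1-(1+z)^{-\nu}$. Put
$$p=\frac{\nu}{\nu+1},\qquad G=(1+Z)^{\nu+1},\qquad L=\frac p{2p-1}.$$
Then $\Pr\{G>u\}=\min(1,u^{-p})$ and $EG^{1-p}=L$. Take $U=1/\nu$, so that $\beta=G/f$.

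Fix small $q,\varepsilon,\eta>0$ and large $M>1$. Define $c$ by $qc^p=v(1-q)$, with $q$ small enough that $c\ge1$. Divide $R$ into two parts.

- $R'$ has length $1-q$, and on it $f=1$ and $\delta=0$.
- $R''$ has length $\varepsilon q$, and on it $f=1/\varepsilon$.

Choose a function $g$ on $R''$ such that $\Pr\{g(X)>u\mid X\in R''\}=(c/u)^p$ for $u\ge c$. Choose $\delta$ on $R''$ so that $\gamma=\min(g,1/\varepsilon)$.

*The averaged plan.* The joint law of the parts containing the two copies, their values of $g$, and their values of $G$ does not depend on $\varepsilon$. As $\varepsilon\to0$, the pair $(\beta,\gamma)$ tends to $(G,0)$ on $R'$ and to $(0,g)$ on $R''$. Let $r^0$ be $G$ on $R'$ and $g$ on $R''$. Lemma 3.1 and Fatou's lemma give
$$\liminf_{\varepsilon\to0}\mu(\bar\pi)\ge E_0[G_1;\,X_1\in R',\,G_1<r_2^0]+E[g_1;\,X_1\in R'',\,g_1<r_2^0].$$
The second term does not involve $Z_1$, so $E$ may be replaced there by $E_0$. The sum is then $\frac12E_0\min(r^0_1,r^0_2)$. For $u\ge c$ we have $\Pr\{r^0>u\}=(1-q)(1+v)u^{-p}$. Consequently
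$$\liminf_{\varepsilon\to0}\frac{\mu(\bar\pi)}L\ge\frac{(1-q)^2(1+v)^2c^{1-2p}}{2p}. \tag{4.2}$$

*A better plan.* Let $\pi$ be the index plan of
$$r=G\ \text{ on }R',\qquad r=\max(\eta g,MG)\ \text{ on }R''.$$
For all $u>0$,
$$\Pr\{r>u\}\le(1+v\eta^p+qM^p)u^{-p}.$$
Since $\beta\le G\le r$, Lemma 3.1 gives
$$S(\pi)/L\le1+v\eta^p+qM^p. \tag{4.3}$$

To estimate $I(\pi)$, fix $X_1\in R''$. If $r_1<r_2$, one of the following events occurs:

(i) $X_2\in R''$ and $g_2>g_1$;

(ii) $X_2\in R''$ and $MG_2>\eta g_1$;

(iii) $G_2>\eta g_1$ and $G_2>MG_1$.

The first two have probabilities at most $vg_1^{-p}$ and $q(M/\eta)^pg_1^{-p}$.

For the third we use the shared sweep width. We have $E[\Omega\mid Z_2]=(\nu+1)/(1+Z_2)$, and so
$$\Pr\{Z_1<z\mid Z_2\}\le\frac{(\nu+1)z}{1+Z_2}.$$
The inequality $G_2>MG_1$ implies $Z_1<(1+Z_2)M^{-1/(\nu+1)}$. Thus (iii) has probability at most $(\eta g_1)^{-p}(\nu+1)M^{-1/(\nu+1)}$.

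Finally $\gamma\le g$, and $E[g^{1-p};X\in R'']=qc^{1-p}L\le vL$. Hence
$$I(\pi)/L\le v\left[v+q(M/\eta)^p+(\nu+1)\eta^{-p}M^{-1/(\nu+1)}\right]. \tag{4.4}$$

Take $L$ as the unit of time. Let $\varepsilon\to0$, $\nu\downarrow1$, $q\to0$, $M\to\infty$ and $\eta\to0$, in that order. The right sides of (4.2), (4.3) and (4.4) tend to $(1+v)^2$, $1$ and $v^2$. A diagonal sequence has the stated properties, and for $v=1$ Theorem 4.1 shows that the ratio tends to 2. ∎

For the next theorem, note that $\bar\mu$ is the true mean time for a sensor whose detection function is known to be $b$. A rule that sees only the averaged data must give that sensor the same plan as it gives the uncertain one.

**THEOREM 4.4.** *Consider searches in Case 2 with constant $\delta,U,\Lambda$, a two-valued sweep width, and $B=\tilde B$ a function of $\Omega z$ alone. Let $\eta>0$.*

(a) *Some such search has $\mu(\bar\pi)>(2-\eta)\mu^*$.*

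(b) *In some such search, every $\pi\in\Phi$ satisfies*
$$\max\left\{\frac{\mu(\pi)}{\inf_\Phi\mu},\ \frac{\bar\mu(\pi)}{\inf_\Phi\bar\mu}\right\}>\frac43-\eta.$$

*Proof.* Fix $v\in(0,1)$, a small $q>0$ and an integer $n\ge2$. Put $\varepsilon=vq$, and assume $\varepsilon^2+v^2<1$. Let $R$ consist of consecutive intervals $R_1,\dots,R_n$, starting at the origin. Give $R_j$ length $c\varepsilon^{-j}$ and target probability $p_j=c\varepsilon^j$, where $c$ makes $\sum p_j=1$. Take $\delta/\Lambda=1$ and $U=q$. On $R_j$ we then have
$$\gamma=\varepsilon^{-2j},\qquad \beta=\gamma/(qb').$$

Let $V$ have density $\phi_N(y)=\exp(-y^N)/\Gamma(1+1/N)$ for $y\ge0$, and set $B(z,\Omega)=\Pr\{V\le\Omega z\}$. The sensor is *poor* ($\Omega=1$) with probability $q$, and *good* ($\Omega=N$) otherwise. Thus
$$b'(z)=q\phi_N(z)+(1-q)N\phi_N(Nz).$$
As $N\to\infty$, the law of $V$ tends in total variation to the uniform law on $(0,1)$. It follows that $\beta/\gamma$ tends in probability to $q^{-2}$ if the sensor is poor, and to 0 if it is good.

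*Upper bounds for the two optima.* Put $d=1+\varepsilon$. Sweep $R$ from left to right, raising the density to $d/N$. Sweep it again in the same direction, raising the density to $d$. After that, raise the density uniformly. Use $\lambda\equiv\infty$.

The event $V>d$ contributes $o(1)$ to the mean time as $N\to\infty$, because $R$ is bounded and $E[1+V;\,V>d]\to0$. Suppose that $V\le d$. A good sensor finds the target on the first sweep, with broad search time $o(1)$ and mean investigation time at most $X$. For a poor sensor these times are at most $dX/q+o(1)$ and $X+o(1)$. Therefore
$$\limsup_{N\to\infty}\mu^*\le(1+d)EX\le c^2n(2+\varepsilon)\left(\frac12+\frac\varepsilon{1-\varepsilon}\right). \tag{4.5}$$

By (3.2) and (3.4), $\inf\bar\mu\le\mu^*+E\min(\beta_1,\gamma_2)$. Bounded convergence gives
$$\lim_{N\to\infty}E\min(\beta_1,\gamma_2)=c^2\sum_{i,j}\min\left(\frac{\varepsilon^{i-j}}q,\ q\varepsilon^{j-i}\right)\le c^2n\,\frac{v+q}{1-\varepsilon}. \tag{4.6}$$

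*Lower bounds for every plan.* We need only consider plans with $S(\pi)<\infty$. For $j<n$, let $\sigma_j$ be the probability under $E_0$ that $t_1<t_2$, given that the first copy lies in $R_j$ and has a poor sensor, and the second lies in $R_{j+1}$. Put $\sigma=(n-1)^{-1}\sum_j\sigma_j$.

Apply (3.1), retaining only pairs of the kind just described and pairs in a single $R_j$. In the bound for $S$, keep the latter only when both sensors are poor. Uniformly in $\pi$, as $N\to\infty$,
$$S(\pi)\ge\sum_{j\le n}\frac{(qp_j)^2}{2q^2\varepsilon^{2j}}+\sum_{j<n}\frac{qp_jp_{j+1}\sigma_j}{q^2\varepsilon^{2j}}-o(1)=c^2\left[\frac n2+(n-1)v\sigma\right]-o(1),$$
$$I(\pi)\ge\sum_{j\le n}\frac{p_j^2}{2\varepsilon^{2j}}=\frac{c^2n}2,$$
$$\bar I(\pi)\ge\frac{c^2n}2+\sum_{j<n}\frac{qp_jp_{j+1}(1-\sigma_j)}{\varepsilon^{2j+2}}=c^2\left[\frac n2+(n-1)\frac{1-\sigma}v\right].$$

Take $c^2n$ as the unit of time. Let $N\to\infty$, and then $q\to0$ and $n\to\infty$. Up to errors that vanish uniformly in $\pi$, these bounds and (4.5), (4.6) become
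$$\mu^*\le1,\qquad \inf\bar\mu\le1+v,\qquad \mu(\pi)\ge1+v\sigma,\qquad \bar\mu(\pi)\ge1+v\sigma+\frac{1-\sigma}v. \tag{4.7}$$

For (a), the index $\bar r$ of a copy in $R_j$ with a poor sensor tends to
$$(1+q^{-2})\varepsilon^{-2j}=(\varepsilon^2+v^2)\varepsilon^{-2j-2}.$$
This is strictly below $\varepsilon^{-2j-2}$, which is a lower bound for $\bar r$ on $R_{j+1}$. Hence $\sigma\to1$ for $\bar\pi$, and (4.7) gives a limiting ratio of at least $1+v$. Take $v$ close to 1.

For (b), take $v=\frac12$. By (4.7) the two ratios are, in the limit, at least $1+\sigma/2$ and $2-\sigma$. The larger of these is at least $4/3$. ∎

## 5. False targets with a smaller sweep width

Case 2 allows false targets that are harder to detect than the target. The example in [10, § 4.2] has exponential detection with two proportional sweep widths. We now let their common scale be unknown.

**THEOREM 5.1.** *Fix $0<\theta<1$. Let $K(\theta)$ be the supremum of $\mu(\bar\pi)/\mu^*$ over searches in Case 2 with $\mu^*<\infty$ and*
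$$B=1-e^{-\Omega z},\qquad \tilde B=1-e^{-\theta\Omega z}.$$
*Then*
$$\frac{1+\theta}{2\theta}\le K(\theta)\le3+\frac1\theta.$$

*Proof of the lower bound.* Take $R=(0,1)$, $f=1$ and $\gamma(x)=1+\eta x$ with $\eta>0$. Let $\ln\Omega$ be uniform on $[0,N]$.

The density $\psi$ of $\ln Z$ is the convolution of a uniform density with $\exp(y-e^y)$. A convolution of log-concave densities is log-concave [6]. Hence
$$\ell(z)=\frac{\tilde b'(z)}{b'(z)}=\frac{\psi(\ln z+\ln\theta)}{\psi(\ln z)}$$
is nondecreasing, and so is its running average $\tilde b/b$. Thus Case 2 holds.

Let $\tilde Z=Z/\theta$, whose conditional distribution function is $\tilde B$. Translating the uniform component of $\ln Z$ shows that
$$\int_0^\infty|\tilde b'-b'|\,dz\le\frac{2\ln(1/\theta)}N.$$
So $\ell(Z)$ and $\ell(\tilde Z)$ both tend to 1 in probability as $N\to\infty$. Choose constants $U=U_N\to\infty$ so fast that $\beta(Z)$ and $\beta(\tilde Z)$ tend to 0 in probability.

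The averaged plan has index $r=\beta+\gamma\ell$. Since $\gamma\ge1$ and $\gamma$ is strictly increasing, (1.2) gives
$$I(\bar\pi)\ge\Pr\{r(X_1,\tilde Z_1)<r(X_2,Z_2)\}\longrightarrow\Pr\{X_1<X_2\}=\tfrac12 .$$

The uniform plan $m=Us$, $\lambda\equiv\infty$ has $S=EZ/U\le1/U$. For every value of $\Omega$, it contacts a given false target before the target with probability $\theta/(1+\theta)$. Its mean time therefore tends to $(1+\eta/2)\theta/(1+\theta)$. Letting $\eta\to0$ gives the lower bound.

*Proof of the upper bound.* Define $S_0$ and $I_0$ as in § 3, with $h=\beta$. We establish three inequalities.

First, for the plan $\bar\pi$ put $H(\omega_1,\omega_2)=\int J_{\omega_1}\,dP_{\omega_2}$. This is nondecreasing in $\omega_1$ and nonincreasing in $\omega_2$. Whichever argument is larger, it follows that
$$H(\omega_1,\omega_1)\le H(\omega_1,\omega_2)+H(\omega_2,\omega_1).$$
Averaging over independent sweep widths gives $I(\bar\pi)\le2\bar I(\bar\pi)$. Hence
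$$\mu(\bar\pi)\le2\bar\mu(\bar\pi). \tag{5.1}$$

Second, $\tilde b\le b$, so the minimum of $\bar\mu$ does not decrease when $\tilde b$ is replaced by $b$. Proposition 1.1, with (3.4) and (3.3) applied to the search so modified, gives
$$\bar\mu(\bar\pi)\le\left(\sqrt{S_0}+\sqrt{I_0}\right)^2. \tag{5.2}$$

Third, we claim that every $\pi\in\Phi$ of finite mean time satisfies
$$S(\pi)\ge S_0,\qquad I(\pi)\ge\frac{2\theta}{1+\theta}I_0. \tag{5.3}$$
The first inequality follows from Lemma 3.1.

For the second, let $\varphi(y)=1-(1-y)^\theta$ and $y(x,s)=B(m,\Omega)a(\lambda)$. The function $\varphi$ is convex and vanishes at 0, so $\tilde Ba=\varphi(B)a\ge\varphi(Ba)$. Together with $\alpha\ge\alpha(\infty)a$, this gives
$$J_\Omega(s)\ge\int_Rf\gamma\,\varphi(y(x,s))\,dx .$$

Let $V$ be uniform on $(0,1)$ and independent of $(X,\Omega)$, and put $t=\inf\{s:y(X,s)\ge V\}$. Given $\Omega$, this variable has the continuous distribution function $P_\Omega$. The last integral equals $E[\gamma\varphi'(V);\,t\le s\mid\Omega]$. Taking two conditionally independent copies, we obtain
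$$I(\pi)\ge E[\gamma_1\varphi'(V_1);\,t_1<t_2]\ge\tfrac12E\min(\gamma_1,\gamma_2)\cdot E\varphi'(\min(V_1,V_2)).$$
The last factor is $\int_0^12\theta(1-y)^\theta dy=2\theta/(1+\theta)$, which proves (5.3).

Put $\kappa=(1+\theta)/(2\theta)$. By (5.1)–(5.3) and the Cauchy–Schwarz inequality,
$$\mu(\bar\pi)\le2\left(\sqrt{S(\pi)}+\sqrt{\kappa I(\pi)}\right)^2\le2(1+\kappa)\mu(\pi)=\left(3+\frac1\theta\right)\mu(\pi).\qquad∎$$

## 6. Remarks

The correction concerns only the combination of false targets with an unknown sweep width. It does not affect Theorems 4.1 and 4.2 of [10] for a known sensor, or the calculation (5.4) there, in which $\delta=0$.

Restoring the time spent identifying the target changes none of our constants. It adds the same amount to every plan, so the upper bounds on ratios persist. In the examples it can be made negligible by multiplying $\delta$ and $\Lambda$ by one large number.

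All comparisons are within $\Phi$. Plans that estimate the sweep width from the observed contacts are not covered, and we have not found the exact minimizer of (1.2). When $\tilde B=B$, the best guarantee obtainable from the averaged data alone lies between 4/3 and 2. Its value, and that of $K(\theta)$, remain open.
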